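# Precoding with Few Strategies for the AWGN Channel with Discrete Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transmission of $M$-ary signals over the AWGN channel is studied when an additive i.i.d. $Q$-ary interference is revealed causally to the transmitter. Farmanbar and Khandani showed that $MQ-Q+1$ Shannon strategies achieve the capacity. It is shown here that, for every $K\le MQ-Q+1$, some $K$ strategies come within $\log\left(1+\frac{MQ-Q+1-K}{KQ}\right)$ of the capacity. This gap is at most $(M-1)/K$ nats for every $Q$, and the same bound holds for all finite state-dependent channels. For every $M\ge2$ and $Q$, an AWGN channel is constructed whose exact capacity requires $MQ-Q+1$ strategies. Over finite state-dependent channels, the worst-case number of strategies for a gap $\epsilon\in(0,1]$ is shown to be $\Theta(M\min\{Q,1/\epsilon\})$. For AWGN channels with arbitrary constellations, no bound $c(M)K^{-1-\eta}$ with fixed $\eta>0$ holds for all $M$. Finally, the integrality constraint in uniform transmission is shown to cost at most $\pi^2/6$ nats, and a positive amount on some channels.

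**Index Terms**

Causal side information, interference, Shannon strategies, cardinality bounds, precoding, linearity testing.

## I. Introduction

A transmitter that knows the interference can adapt its signal to it. Costa proved that Gaussian interference known in advance leaves the capacity of the additive white Gaussian noise (AWGN) channel unchanged [1]. Erez *et al.* treated arbitrary interference, and also considered causal knowledge [2]. In the causal case, Shannon's theorem [3] reduces the problem to coding over *strategies*, which are maps from the current interference symbol to the channel input.

With $M$ signal points and $Q$ interference levels there are $M^Q$ strategies. Farmanbar and Khandani proved that $MQ-Q+1$ of them suffice [4]. This number is the alphabet size of the code, and it still grows with $Q$. When the interference is a sum of signals intended for other users, $Q$ can be exponential in the number of users.

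In this paper, we bound the loss for every number $K$ of strategies. If $C$ is the capacity and $C_K$ is the best rate with at most $K$ strategies, we prove that

$$C-C_K\le\log\left(1+\frac{MQ-Q+1-K}{KQ}\right),\qquad 1\le K\le MQ-Q+1. \tag{1}$$

The theorem of [4] is the endpoint $K=MQ-Q+1$. By (1), $\lceil (M-1)/\epsilon\rceil$ strategies come within $\epsilon$ nats of the capacity, however large $Q$ is.

We also prove three converses. First, the point at which (1) vanishes cannot be lowered for any $M\ge 2$ and $Q$, even among AWGN channels. Second, over all finite state-dependent channels, the number of strategies that (1) gives for a gap $\epsilon\le1$ is optimal up to an absolute constant factor. Third, the exponent of $K$ in the bound $(M-1)/K$ cannot be improved for AWGN channels when arbitrary constellations of arbitrary size are allowed. In addition, we address the question raised in [4] of whether the integrality constraint reduces the rate of uniform transmission. It can, but by at most $\pi^2/6$ nats.

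Section II reviews channels with side information and earlier cardinality bounds, and section III describes the model. We prove (1) in section IV and the converses in section V. Section VI treats uniform transmission, and section VII concludes.

## II. Channels with Causal Side Information

A state-dependent discrete memoryless channel (SD-DMC) has an input alphabet $\mathcal X$ of size $M\ge2$, a finite output alphabet $\mathcal Y$, i.i.d. states $s_1,\dots,s_Q$ with probabilities $r_1,\dots,r_Q>0$, and transition probabilities $W(y|x,s)$. A strategy $t=(t_1,\dots,t_Q)\in\mathcal X^Q$ sends $t_q$ in state $s_q$. The strategies are the inputs of the *associated* channel

$$W_t(y)=\sum_{q=1}^Q r_qW(y|t_q,s_q).$$

We write $T=(X_1,\dots,X_Q)$ for a random strategy, $p$ for its probability mass function (pmf), and $f_p=\sum_tp_tW_t$. Shannon proved that $C=\max_pI(T;Y)$ [3]. We define $C_K$ as the maximum over pmfs with at most $K$ nonzero entries. Logarithms are natural, and $K_0=MQ-Q+1$.

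We use two standard facts [5]. If the divergences are finite, then for any output distribution $g$,

$$I(T;Y)=\sum_tp_tD(W_t\|g)-D(f_p\|g). \tag{2}$$

Also, all capacity-achieving pmfs induce the same output distribution $f^*$, and

$$D(W_t\|f^*)\le C,\quad\text{with equality on the support of each such pmf.} \tag{3}$$

The equality $C_{K_0}=C$ was proved for the AWGN channel in [4] and for every SD-DMC in [6]. The standard cardinality bound is accordingly $\min\{K_0,|\mathcal Y|\}$ [7]. Two strategies suffice for binary inputs if the criterion is the distance spectrum of the code [8]. They also achieve the capacity for binary outputs, even with non-causal state information [9].

Approximate cardinality bounds have been studied for other problems. Egger *et al.* bound the loss from deleting inputs of a DMC through channel-dependent $\chi^2$ distances [10]. Hirche and Winter treat the information bottleneck [11], and Barletta and Dytso treat the amplitude-constrained AWGN channel without interference [12].

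## III. The Channel Model

The AWGN channel with discrete interference is

$$Y=X+S+N. \tag{4}$$

The input lies in a real constellation $x_1<\dots<x_M$. The interference takes real values $s_1<\dots<s_Q$ and is known causally to the encoder. The noise is Gaussian with power $P_N$. The definitions of section II, as well as (2) and (3), apply with densities in place of transition probabilities. Integrals over $y$ are to be read as sums for an SD-DMC.

Define

$$\Lambda=\sum_{q=1}^Qr_q\int\max_xW(y|x,s_q)\,dy .$$

Each integral is the exponential of a maximal leakage [13]. Clearly $\Lambda\le M$. For the channel (4), bounding the integrand by the Gaussian peak on $[x_1+s_q,x_M+s_q]$ gives

$$\Lambda-1\le\frac{x_M-x_1}{\sqrt{2\pi P_N}}. \tag{5}$$

## IV. The Rate Achievable with $K$ Strategies

We need an approximate Carathéodory theorem. Such results go back to Maurey [14] and to Bárány and Füredi [15], and sharp dimension-dependent constants are studied in [16], [17]. In particular, the ratio below appears in [16, Theorem 5.1]. We prove a version that assumes only a bound on the weighted mean square of the vectors.

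*Lemma 1:* Let $v_1,\dots,v_n$, $n\ge2$, lie in a real Hilbert space. Let $p$ be a pmf with $\sum p_iv_i=0$, and put $V=\sum p_i\|v_i\|^2$. For $1\le K\le n$, some convex combination of at most $K$ of the vectors has squared norm at most $V\frac{n-K}{K(n-1)}$.

*Proof:* The case $K=1$ is clear, so let $K\ge2$. Consider first a symmetric $n\times n$ matrix $A$ with all $A_{ii}\le1$. Let $m_j\le1$ be the minimum of $b^{\mathsf T}Ab$ over pmfs $b$ with at most $j$ nonzero entries. We claim that

$$1-m_{j-1}\ge(1-m_j)\left(1-\frac1{(j-1)^2}\right). \tag{6}$$

This is immediate if a minimizer $b$ for $m_j$ has fewer than $j$ nonzero entries. Otherwise, the Lagrange condition gives $(Ab)_i=m_j$ on its support. Deleting an entry with $0<b_i\le1/j$ and renormalizing, we obtain

$$m_{j-1}\le\frac{m_j(1-2b_i)+b_i^2}{(1-b_i)^2}=m_j+(1-m_j)\frac{b_i^2}{(1-b_i)^2},$$

which implies (6). The factors in (6) for $j=K+1,\dots,n$ have product $\frac{(K-1)n}{K(n-1)}$. Hence

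$$m_K\ge0\quad\Longrightarrow\quad m_n\ge-\mu,\qquad \mu=\frac{n-K}{n(K-1)}. \tag{7}$$

Now let $\delta$ be the least squared norm of a convex combination of at most $K$ vectors, and put $B_{ij}=\langle v_i,v_j\rangle-\delta$. The quadratic form of $B$ is nonnegative on nonnegative vectors with at most $K$ nonzero entries. For $\tau>0$, put $\sigma_i=\sqrt{B_{ii}+\tau}$ and $A_{ij}=B_{ij}/(\sigma_i\sigma_j)$. Applying (7) with $b_i$ proportional to $p_i\sigma_i$ gives

$$-\delta=p^{\mathsf T}Bp\ge-\mu\Big(\sum_ip_i\sigma_i\Big)^2\ge-\mu(V-\delta+\tau).$$

Letting $\tau\to0$ yields $\delta\le V\mu/(1+\mu)$, which is the stated bound. ■

*Theorem 1:* For the channel (4), and for every SD-DMC, if $1\le K\le K_0$ then

$$C-C_K\le\log\left(1+(\Lambda-1)\frac{K_0-K}{K(K_0-1)}\right)\le\log\left(1+\frac{MQ-Q+1-K}{KQ}\right). \tag{8}$$

Moreover, for every $K\ge1$, some $K$ equiprobable strategies, with repetitions allowed, achieve a rate of at least $C-\log(1+(\Lambda-1)/K)$.

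*Proof:* By [4], [6], there is a capacity-achieving pmf $p$ with $n\le K_0$ nonzero entries. For $t$ in its support, let $v_t=W_t/f^*-1\in L^2(f^*)$. Then $\sum_tp_tv_t=0$. If $p'$ is any pmf on this support, then (2), (3) and Jensen's inequality show that its rate falls short of $C$ by

$$D(f_{p'}\|f^*)\le\log\int\frac{f_{p'}^2}{f^*}=\log\Big(1+\Big\|\sum_tp'_tv_t\Big\|^2\Big). \tag{9}$$

Put $f_q(y)=\sum_tp_tW(y|t_q,s_q)$, so that $f^*=\sum_qr_qf_q$. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$\sum_tp_t\frac{W_t(y)^2}{f^*(y)}\le\sum_qr_q\sum_tp_t\frac{W(y|t_q,s_q)^2}{f_q(y)}\le\sum_qr_q\max_xW(y|x,s_q).$$

Integrating gives $V=\sum_tp_t\|v_t\|^2\le\Lambda-1$.

If $n\le K$, there is no loss. Otherwise, apply lemma 1 in (9), and note that $(n-K)/(n-1)$ is nondecreasing in $n$. This proves the first inequality in (8). The second follows from $\Lambda\le M$ and $K_0-1=(M-1)Q$.

For the last statement, draw $K$ strategies independently from $p$, as in Maurey's argument. The average of their vectors has expected squared norm $V/K$, and (9) applies. ■

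By (5), the loss on the AWGN channel is also at most $(x_M-x_1)/(K\sqrt{2\pi P_N})$. At a fixed peak signal-to-noise ratio, the number of strategies needed for a given positive gap is therefore bounded independently of both $M$ and $Q$.

## V. The Number of Strategies Required

### A. The Exact Capacity

We first show that the bound (8) cannot vanish any earlier. Let $P_N=1$, and let $I_0(\pi)$ be the mutual information of the interference-free channel with input pmf $\pi$. For $M=2$ we take $\mathcal X=\{-1,1\}$. For $M\ge3$ we take the constellation of the next lemma, proved in Appendix I.

*Lemma 2:* For $M\ge3$, there is a constellation for which the maximizer $\pi(\beta)$ of $I_0(\pi)-\beta\pi_1$, $|\beta|<1$, has the following properties. Its entries are positive and analytic in $\beta$, and $\pi_M(0)<\pi_1(0)$. If the entries of $a\in\mathbb Z^M$ are not all equal, then $a\cdot\pi(\beta)$ is not constant in $\beta$.

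A *relation* for a pmf on strategies is a list of functions $a_1,\dots,a_Q:\mathcal X\to\mathbb R$, not all constant, such that $\sum_qa_q(t_q)=0$ throughout its support. If there is no relation, these linear equations in $MQ$ unknowns have a solution space of dimension $Q-1$. The support then has at least $MQ-Q+1$ elements, and every marginal probability is positive.

We consider interferences with $s_{q+1}+x_1>s_q+x_M$ for all $q$. Distinct Gaussian translates are linearly independent, so $f^*$ determines the optimal marginals $p^{(q)}$ of the $X_q$. Being unique, these marginals depend continuously on the channel parameters. Call such an interference *good* if no capacity-achieving pmf has a relation and, when $M\ge3$,

$$\alpha:=p^{(Q)}_M<\pi_1(0).$$

An *extension* adds a level $s_{Q+1}>s_Q+x_M-x_1$ with probability $r$, and multiplies the old probabilities by $1-r$. For nonnegative functions $f,g$, let

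$$J(f,g)=\int\big[f\log(1+g/f)+g\log(1+f/g)\big].$$

Let $\phi_x$ be the unit-variance Gaussian density with mean $x$. Suppose that $T=(X_1,\dots,X_Q)$ has rate $I_{\rm old}$ and output density $f$ on the old channel. Suppose that $X_{Q+1}$ has pmf $\rho$, and put $g=\sum_i\rho_i\phi_{x_i+s_{Q+1}}$. Expanding the differential entropies, the rate on the extension is

$$(1-r)I_{\rm old}+rI_0(\rho)-J\big((1-r)f,rg\big)+\mathrm E\,J\big((1-r)W_T,r\phi_{X_{Q+1}+s_{Q+1}}\big). \tag{10}$$

Both $J$ terms lie between zero and the binary entropy $h_b(r)$. Hence, as $r\to0$, every limit of optimal laws of $T$ achieves the capacity of the old channel.

Call $\rho$ *attainable* if it is the limit of the optimal marginals of $X_{Q+1}$ along a sequence of extensions with $r\to0$. The next lemma is proved in Appendix II.

*Lemma 3:* Start from a good interference. If $M\ge3$, then $\pi(\beta)$ is attainable for all sufficiently small $\beta>0$. If $M=2$, the attainable pmfs contain a nondegenerate interval.

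*Theorem 2:* For every $M\ge2$ and $Q\ge1$, there is a channel (4) for which every capacity-achieving pmf uses at least $MQ-Q+1$ strategies.

*Proof:* We construct good interferences by induction on $Q$. A single level is good, by lemma 2 if $M\ge3$ and by symmetry if $M=2$.

Suppose that a good interference with $Q$ levels is given. For each subset of $\mathcal X^{Q+1}$ that admits a relation, fix one relation with integer values. Those with $a_{Q+1}$ nonconstant give finitely many equations

$$a_{Q+1}\cdot\rho=-\sum_{q=1}^Qa_q\cdot p^{(q)}. \tag{11}$$

By lemmas 2 and 3, some attainable $\rho$ satisfies none of them. When $M\ge3$, taking $\beta$ small also ensures $\rho_M<\pi_1(0)$.

Consider extensions that attain $\rho$, and suppose that infinitely many have an optimal pmf with a relation. Along a subsequence, these pmfs converge and have a common support. Let $(a_1,\dots,a_{Q+1})$ be the relation fixed for that support. The limit law of the first $Q$ coordinates is optimal for the old channel, so it has no relation. Thus $a_{Q+1}$ is nonconstant, since a constant could be absorbed into $a_1$. Taking expectations in the relation and passing to the limit gives (11), a contradiction. All sufficiently late extensions are therefore good. ■

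### B. General State-Dependent Channels

The remaining converses use the linearity test of Blum, Luby and Rubinfeld [18], in the form proved in [19]: if $F:\mathbb F_2^n\to\mathbb F_2$ violates $F(u)+F(u')=F(u+u')$ on a fraction $\nu$ of all pairs, then $F$ differs from some linear function on at most a fraction $\nu$ of all points. We also use Parseval's identity. If a random $a\in\mathbb F_2^n$ takes at most $K$ values, then

$$2^{-n}\sum_u\big(\mathrm E(-1)^{\langle a,u\rangle}\big)^2=\sum_{a'}\Pr\{a=a'\}^2\ge\frac1K. \tag{12}$$

*Theorem 3:* Let $M\ge2$, $m=\lfloor M/2\rfloor$ and $Q=2^n$. There is an SD-DMC such that, for all $K\ge1$,

$$C-C_K\ge\frac{m}{8064(K+m)}-\frac1Q .$$

*Proof:* The inputs are the pairs $(j,b)\in\{1,\dots,m\}\times\mathbb F_2$, with one input duplicated if $M$ is odd. The state $u$ is uniform on $\mathbb F_2^n$. The channel makes three uniform choices:

- an index $i\in\{1,2,3\}$;
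- a triple $\mathbf u=(u_1,u_2,u_3)$ with sum zero and $u_i=u$;
- an odd-weight word $\mathbf c\in\mathbb F_2^3$ with $c_i=b$.

The output is $(\mathbf u,j,\mathbf c)$. The triple $\mathbf u$ is uniform among zero-sum triples and independent of $(T,i)$.

A strategy is a pair of functions $(j(\cdot),b(\cdot))$. It *passes* $\mathbf u$ if $j(u_1)=j(u_2)=j(u_3)$ and $\sum_ib(u_i)=0$. Given the strategy and $\mathbf u$, the pair $(j,\mathbf c)$ is then uniform on three values. If only the parity condition fails, its probabilities are $\frac12,\frac16,\frac16,\frac16$. If the $j(u_i)$ are not all equal, its entropy is at least $h_b(1/3)+\log2$. In both failing cases, the entropy exceeds $\log3+1/7$. Let $\nu$ be the probability of failing, and let $U$ be the uniform output distribution. Then

$$I(T;Y)\le\log\frac{4m}3-D(f_p\|U)-\frac\nu7. \tag{13}$$

Call a strategy *linear* if $j(\cdot)$ is constant and $b(u)=\langle a,u\rangle$. A uniformly chosen linear strategy conveys $\log(4m/3)$ nats when $u_1,u_2$ are linearly independent, and at least $\log m$ otherwise. Dependence has probability at most $3/Q$, so

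$$C\ge\log(4m/3)-1/Q. \tag{14}$$

Now let $T$ take at most $K$ values. Replace each value by a linear strategy, using the most frequent value of $j(\cdot)$ and the linear function closest to $b(\cdot)$. This changes the channel input with probability at most $2\nu$. Let $\tilde f$ be the new output distribution. The squared Hellinger distance $\mathsf H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$ is at most $D(f\|g)$ and at most $\|f-g\|_1$. Hence

$$\mathsf H^2(\tilde f,U)\le2D(f_p\|U)+8\nu\le56\Big(\log\frac{4m}3-I(T;Y)\Big). \tag{15}$$

Suppose that $K_j$ of the new strategies have index $j$, with total probability $\pi_j$. Let $B_j(u)$ be their conditional mean of $(-1)^{\langle a,u\rangle}$. Keeping only $(u_1,j,c_1)$ cannot increase $\mathsf H^2$. Given $u_1$, the two outputs with index $j$ have probabilities $A_\pm=\pi_j(1\pm B_j(u_1)/3)/2$, compared with $1/(2m)$ each under $U$.

If $\pi_j\le1/(4m)$, these outputs contribute at least $(m^{-1/2}-\sqrt{\pi_j})^2\ge1/(4m)$ to $\mathsf H^2$. Otherwise, they contribute at least

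$$\tfrac12\big(\sqrt{A_+}-\sqrt{A_-}\big)^2\ge\pi_jB_j(u_1)^2/36,$$

whose average over $u_1$ is at least $1/(144mK_j)$ by (12). Therefore

$$\mathsf H^2(\tilde f,U)\ge\sum_{j=1}^m\frac1{144m(K_j+1)}\ge\frac m{144(K+m)}.$$

Combining this with (14) and (15) proves the theorem. ■

*Corollary 1:* Let $M\ge2$, $Q\ge1$ and $0<\epsilon\le1$. The least $K$ such that $C-C_K\le\epsilon$ for every SD-DMC with $M$ inputs and at most $Q$ states is $\Theta(M\min\{Q,1/\epsilon\})$, with absolute constants.

*Proof:* Theorem 1 gives the upper bound. Put $\ell=\min\{Q,1/\epsilon\}$. Theorem 3, applied with the largest power of two not exceeding $Q$, gives $K\ge m(\ell/24192-1)$. The noiseless channel with one state gives $K\ge M/e$, which covers bounded $\ell$. ■

### C. The Decay of the Gap on the AWGN Channel

The channel of theorem 3 is not additive. To obtain an additive example, we express the linearity test as a graph, following Feige *et al.* [20], and then realize the graph by translates of one constellation.

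Let $4$ divide $M$, and choose $n$ with $2K\le2^n\le4K$. The vertex set $\mathcal V$ has one block of $M$ vertices for each pair $(u,u')$ of points of $\mathbb F_2^n$. The vertices of a block are labelled, equally often, by the one, two or four possible values of $(\langle a,u\rangle,\langle a,u'\rangle)$, $a\in\mathbb F_2^n$. Two distinct vertices are adjacent if they share a block or if no $a$ agrees with both labels.

Choose $a$ uniformly, and then choose in each block a uniform vertex whose label agrees with $a$. This gives a random independent set $\mathcal B$ that contains each vertex with probability $1/M$. The next lemma, proved in Appendix III, limits how well $K$ outcomes can imitate $\mathcal B$.

*Lemma 4:* Let $E_v$, $v\in\mathcal V$, be events in a probability space with at most $K$ outcomes. Let $\mathcal V_{u,u'}$ be the union of the blocks $(u,u')$, $(u,0)$, $(u',0)$ and $(u+u',0)$. Put

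$$e(u,u')=\sum_v\Big|\Pr(E_v)-\frac1M\Big|+\sum_{(v,v')}\Pr(E_v\cap E_{v'}),$$

where the sums run over the vertices and the ordered adjacent pairs in $\mathcal V_{u,u'}$. Then the average of $e(u,u')^2$ is at least $1/(162K)$.

*Theorem 4:* There is an absolute constant $c>0$ such that, for all $M\ge100$ and $K\ge1$, some channel (4) with $M$ signal points and finitely many interference levels satisfies

$$C-C_K\ge c\,M^{-17}K^{-1-130/\sqrt M}. \tag{16}$$

If $4$ divides $M$, a pmf with uniform marginals exceeds $C_K$ by this amount.

*Proof:* Suppose first that $4$ divides $M$. We construct a noise-free channel $Y=X+S$ on a finitely generated free abelian group. Such a group embeds additively in $\mathbb R$.

*Step 1: The channel.* Put $b=\lfloor\sqrt M/8\rfloor$ and $L=\lceil(16K^2M)^{1/b}\rceil$. Identify $\mathcal V$ with a subset of the grid $\{0,\dots,L-1\}^b$. For grid points $v,v'$ and $h\in\{0,1\}$, define the *node*

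$$[v,v',h]=\big(Mv,\,Mv',\,hM(M+1)\big)\in\mathbb Z^{2b+1}.$$

We say that the nodes $[v,\cdot,0]$ and $[\cdot,v,1]$ *carry* $v$. Let $d_1,\dots,d_{2b}$ be the first $2b$ unit vectors. Let $d_{2b+1}$ and $d_{2b+2}$ be $M+1$ and $M$ times the last unit vector, respectively.

For each ordered adjacent pair $(v,v')$, form the route

$$[v,v,0]\to[v,v',0]\to[v,v',1]\to[v',v',1]\to[v',v',0].$$

The first and third parts change one coordinate at a time. The second part has direction $d_{2b+2}$, and the fourth has direction $d_{2b+1}$. A step in direction $d_i$ lies on a *wire* $y_j=y_0+jd_i$, $j\in\mathbb Z$, where $y_0$ is the first node on that line.

A wire in direction $d_{2b+2}$ has its nodes at $j=0$ and $j=M+1$, and they carry adjacent vertices. We call it a *conflict wire*. On any other wire, the nodes have indices divisible by $M$ and carry the same vertex. Distinct wires meet only at nodes.

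Let $k=\lceil\sqrt M\rceil$, and let $R$ consist of $0,\dots,k-1$ and the nonnegative numbers $M-1-jk$, $j\ge0$. Then $|R|\le2k$, and each of $0,\dots,M-1$ is a difference of two elements of $R$. Adjoin free generators $g_1,\dots,g_{2b+2}$ to the lattice. The constellation consists of the sets $g_i+Rd_i$, together with enough further free generators to bring its size to $M$. This is possible because $(2b+2)2k<M$ for $M\ge100$.

Each wire in direction $d_i$ contributes the interference levels $y_j-g_i$, $-M\le j\le LM$. Let $\mathcal S_{u,u'}$ be the set of levels on the routes of all ordered adjacent pairs in $\mathcal V_{u,u'}$. There are at most $16M^2$ such routes, with at most $M$ wires each, so $|\mathcal S_{u,u'}|\le32LM^4$. To draw $S$, choose $(u,u')$ uniformly and then choose a uniform element of $\mathcal S_{u,u'}$. Write $r_s=\Pr\{S=s\}$.

The level $y_j-g_i$ reaches the $|R|$ points $y_j+Rd_i$ of its wire. We claim that its other outputs are *private*, meaning that no other level reaches them. This is clear for the further generators. Any remaining output contains a term $g_l-g_i$ with $l\ne i$, which determines $i$ and $l$. Two levels sharing it thus come from wires in direction $d_i$ and differ by $\lambda d_l$, where $|\lambda|<M$.

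If $d_i$ and $d_l$ lie on different axes, the two levels have node coordinates on the axis of $d_l$. The spacing of these coordinates exceeds $|\lambda d_l|$, so $\lambda=0$. If they lie on the same axis, their lengths are the coprime numbers $M$ and $M+1$. Then $|d_i|$ divides $\lambda$, and again $\lambda=0$. This proves the claim.

*Step 2: The capacity is $\log M$.* Draw $\mathcal B$. On each wire, mark one residue class of indices modulo $M$, so that a node is marked exactly when it carries a vertex of $\mathcal B$. This is possible because $\mathcal B$ is independent. If no node of a wire is to be marked, choose its class uniformly among those containing no node. Every wire point is then marked with probability $1/M$.

Each level reaches at most one marked point. Send it there if possible, and otherwise to a uniformly chosen private output. This random strategy has uniform marginals. Also, an output that it uses is used by every level that reaches it. Let $\sigma(y)$ be the total probability of the levels that reach $y$. Then $W_T(y)\in\{0,\sigma(y)\}$ and $f_p(y)=\sigma(y)/M$. The rate is therefore $\log M$, which is the largest possible.

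*Step 3: The loss with $K$ strategies.* Let $T$ take at most $K$ values, and put $\epsilon=\log M-I(T;Y)$. Let $E_{s,y}$ be the event that $T$ sends level $s$ to output $y$, and let $E_y=\{W_T(y)>\sigma(y)/2\}$. Using (2) with $g=\sigma/M$,

$$\epsilon\ge\mathrm E\sum_yW_T\log\frac{\sigma}{W_T}\ge\frac12\mathrm E\sum_y\min\{W_T,\sigma-W_T\}=\frac12\sum_sr_s\sum_{y\in s+\mathcal X}\Pr(E_{s,y}\triangle E_y).$$

Since $I(T;Y)\le H(X|S)$, Pinsker's inequality gives

$$\sum_sr_s\Big(\sum_{y\in s+\mathcal X}|\Pr(E_{s,y})-1/M|\Big)^2\le2\epsilon.$$

Define $\delta_s=\sum_{y\in s+\mathcal X}\big(\Pr(E_{s,y}\triangle E_y)+|\Pr(E_{s,y})-1/M|\big)$. The first terms of this sum total at most $M$, so the two estimates imply

$$\sum_sr_s\delta_s^2\le8M\epsilon. \tag{17}$$

Fix a wire, and let $\delta$ be the sum of $\delta_s$ over its levels. Consider indices in $[0,LM]$. Two points $y_j,y_{j'}$ with $0<|j-j'|<M$ are reached by a common level of the wire, and the events $E_{s,y}$ for one level are disjoint. Thus

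$$|\Pr(E_{y_j})-1/M|\le\delta,\qquad\Pr(E_{y_j}\cap E_{y_{j'}})\le\delta .$$

Every nonnegative integer random variable $Z$ satisfies

$$\Pr\{Z\ne1\}\le|\mathrm EZ-1|+\mathrm E[Z(Z-1)]. \tag{18}$$

Hence exactly one of $M$ consecutive events $E_{y_j}$ occurs, except with probability at most $M^2\delta$. Comparing two neighbouring windows gives $\Pr(E_{y_j}\triangle E_{y_{j+M}})\le2M^2\delta$. It follows that the events at the two nodes of a conflict wire occur together with probability at most $2LM^2\delta$. On any other wire, the events at two nodes differ with probability at most $2LM^2\delta$.

Set $E_v=E_{[v,v,0]}$ and add these bounds along each route. We obtain

$$e(u,u')\le(4M+32LM^4)\sum_{s\in\mathcal S_{u,u'}}\delta_s\le\frac{1056\,L^2M^8}{|\mathcal S_{u,u'}|}\sum_{s\in\mathcal S_{u,u'}}\delta_s.$$

Squaring and averaging, and using lemma 4 and (17), gives

$$\frac1{162K}\le10^7L^4M^{17}\epsilon.$$

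Since $b\ge\sqrt M/16$, we have $L^4\le16(16M)^{4/b}K^{8/b}=O(K^{128/\sqrt M})$ with an absolute constant. This proves (16) for the noise-free channel, with $128$ in place of $130$.

*Step 4: Noise and general $M$.* Adding noise reduces each rate by at most $H(X+S|Y)$. By Fano's inequality, this tends to zero uniformly in $p$ as $P_N\to0$. Half of the gap therefore remains for some $P_N>0$.

For general $M$, start from $M'=4\lfloor M/4\rfloor$ and add $M-M'$ signal points very close to an existing one. By continuity, $C$ and $C_K$ change arbitrarily little. Finally, $128/\sqrt{M'}\le130/\sqrt M$. ■

For any $\eta>0$, theorem 4 rules out a bound of the form $c(M)K^{-1-\eta}$ once $M$ is large enough. Taking $M=\lceil\log^2K\rceil$ for large $K$ gives AWGN channels whose loss is $\Omega(1/(K\log^{34}K))$.

## VI. Uniform Transmission

In *uniform transmission* [4], each $X_q$ is uniform on $\mathcal X$. The *integrality constraint* further requires $T$ to be uniform on $M$ strategies, whose $q$th entries then form a permutation of $\mathcal X$ for each $q$. Let $R_{\rm u}$ and $R_{\rm int}$ be the best uniform transmission rates without and with this constraint. It was shown in [4] that they are equal for $Q=2$, and the general case was left open. Our bound uses rejection sampling, in the spirit of [21], [22].

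*Theorem 5:* For every channel (4),

$$R_{\rm u}-R_{\rm int}\le\sum_{j=1}^M\frac{h_b(j/M)}{j}\le\frac{\pi^2}6 .$$

There are channels (4) with $R_{\rm int}<R_{\rm u}$.

*Proof:* Let $p$ achieve $R_{\rm u}$. Draw an array $\mathcal A=(T^{i,k})$, $1\le i\le M$, $k\ge1$, of independent strategies with law $p$. For each $q$, process $i=1,\dots,M$ in order. Let $\kappa(i,q)$ be the least $k$ such that $T^{i,k}_q\notin\{t^1_q,\dots,t^{i-1}_q\}$, and set $t^i_q=T_q^{i,\kappa(i,q)}$. Almost surely, the strategies $t^1,\dots,t^M$ satisfy the integrality constraint.

Send $t^U$, where $U$ is uniform on $\{1,\dots,M\}$. Put $\kappa=\kappa(U,q)$ when $S=s_q$, and let $\hat T=T^{U,\kappa}$. Given $U=i$ and $S=s_q$, the unused letters form a uniformly distributed set of size $M-i+1$, independent of row $i$. Hence $\kappa$ is geometric with parameter $(M-i+1)/M$. Given that set, $\hat T$ has law $p$ conditioned on its $q$th entry lying in the set. Averaging over the set gives the law $p$ itself.

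Thus $(\hat T,S,Y)$ has the same distribution as in the scheme that achieves $R_{\rm u}$. Since $\hat T$ is a function of $(U,\kappa,\mathcal A)$,

$$h(Y|U,\mathcal A)\le H(\kappa|U)+h(Y|U,\kappa,\mathcal A)\le H(\kappa|U)+h(Y|\hat T).$$

All uniform transmission schemes have the same output density. Therefore $I(U;Y|\mathcal A)\ge R_{\rm u}-H(\kappa|U)$, and some array achieves at least this rate.

A geometric variable with parameter $x$ has entropy $h_b(x)/x$, which decreases in $x$. So

$$H(\kappa|U)=\sum_{j=1}^M\frac{h_b(j/M)}j\le\int_0^1\frac{h_b(x)}x\,dx=\frac{\pi^2}6.$$

Finally, theorem 4 with $K=M=100$ gives a channel with $R_{\rm int}\le C_M<R_{\rm u}$. ■

## VII. Conclusion

We bounded the rate lost by using $K$ strategies on a channel with causal side information. The exact capacity of the AWGN channel can require $MQ-Q+1$ strategies, whereas $\lceil(M-1)/\epsilon\rceil$ always suffice for a gap of $\epsilon$ nats. For SD-DMCs, we determined the worst-case number up to an absolute constant factor. We also showed that the integrality constraint can reduce the rate of uniform transmission, but only by a bounded amount.

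For AWGN channels, our lower bound approaches the exponent of $K$ in the upper bound only as $M$ grows, and it uses specially designed constellations. The exact order of the worst-case gap for a fixed $M$, or for equally spaced signal points, is not determined here.

## Appendix I
## Proof of Lemma 2

Let the gaps $x_{i+1}-x_i$ range over $(G,\infty]$. An infinite gap means that the receiver learns on which side of it the input lies. The function $I_0$ is jointly continuous in $\pi$ and the gaps, and strictly concave in $\pi$. The maximizer is therefore continuous in the gaps and in $\beta\in[-1,1]$. When all gaps are infinite, it is proportional to $(e^{-\beta},1,\dots,1)$. We fix $G$ so large that it is always positive.

The optimality conditions can then be written as $\pi=w/\sum_jw_j$, where

$$\int\phi_{x_i}\log\frac{\phi_{x_i}}{\sum_jw_j\phi_{x_j}}=\beta\,\mathbf 1\{i=1\},\qquad i=1,\dots,M. \tag{19}$$

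These equations decouple across infinite gaps.

For finite gaps and positive $\pi$, the function $I_0$ is real analytic. Indeed, one Gaussian term dominates each tail. Under small complex perturbations of the parameters, the mixture therefore has no real zero, and its logarithm is $O(1+y^2)$. The Hessian of $I_0$ in $\pi$ is negative definite. By the implicit function theorem, the maximizer is analytic in $\beta$ and the finite gaps.

Suppose that $a\cdot\pi(\beta)$ is constant in $\beta$ for every choice of finite gaps. By continuity, the same holds with infinite gaps. Subtract a constant from $a$ so that $a_1=0$, and consider three cases.

*Case 1: All gaps are infinite.* Then $a\cdot\pi=\sum_ia_i/(e^{-\beta}+M-1)$, so $\sum_ia_i=0$.

*Case 2: Only gap $i$ is finite, where $2\le i<M$.* Then $w_1=e^{-\beta}$, the weights $w_i=w_{i+1}<1$ do not depend on $\beta$, and the other weights equal one. Hence $a_i+a_{i+1}=0$.

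*Case 3: Only the first gap is finite.* Then $a\cdot\pi=a_2(w_2-1)/(w_1+w_2+M-2)$. If $a_2\ne0$, the points $(w_1,w_2)$ lie on a line. By (19), they are distinct for distinct $\beta$, and they are zeros of the strictly concave function $\int\phi_{x_2}\log(w_2+w_1\phi_{x_1}/\phi_{x_2})$. Such a function has at most two zeros on a line. Hence $a_2=0$.

Together, the cases give $a=0$. Thus, for each nonconstant integer vector $a$, the analytic function $\partial_\beta(a\cdot\pi)$ is not identically zero. The gap vectors for which it vanishes at all $\beta$ form a null set, and there are countably many such $a$.

Case 2 with $i=M-1$ and $\beta=0$ gives $\pi_M(0)<\pi_1(0)$. This inequality persists on a nonempty open set of finite gaps. Any point of that set outside the null sets proves the lemma. ■

## Appendix II
## Proof of Lemma 3

Translate the interference so that $x_M+s_Q=0$. The old interference is good, so $0<\alpha<1$. Under the optimal pmfs of the extensions, $\Pr\{X_Q=x_M\}\to\alpha$ as $r\to0$. Let $Z$ be a standard Gaussian variable.

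*Case 1: $M\ge3$.* Fix $\beta>0$ so small that $\pi_1(\beta)>\alpha$. Put $x_1+s_{Q+1}=z$, and let $z\to\infty$. Define $\theta$ and $r$ by

$$z\,\mathrm E(Z-\theta)_+=\beta,\qquad r=e^{-z^2/2+z\theta}.$$

Then $\theta\to\infty$, $\theta=O(\sqrt{\log z})$ and $r\to0$.

Let $\Gamma(\xi)=\log(1+e^\xi)+e^\xi\log(1+e^{-\xi})$. The difference $\Gamma(\xi)-\xi_+$ is bounded, and tends to zero as $\xi\to-\infty$. For fixed $a,b>0$, the substitution $y=z-Z$ and bounded convergence give

$$\frac1rJ(a\phi_0,rb\phi_z)=b\,\mathrm E\,\Gamma\big(z(Z-\theta)+\log(a/b)\big)\longrightarrow b\beta. \tag{20}$$

For $a=b=1$ and centres at distance $z+\gamma$, with $\gamma>0$ fixed, the argument of $\Gamma$ becomes $(z+\gamma)(Z-\theta-\gamma+o(1))$. Since $\mathrm E(Z-\theta-\gamma/2)_+\le e^{-\gamma\theta/2}\mathrm E(Z-\theta)_+$, the limit is then zero.

The functional $J$ is increasing and concave in each argument, and vanishes when either is zero. It is therefore subadditive in each argument. So, in each $J$ term of (10), only the pair of centres $0$ and $z$ contributes more than $o(r)$. By monotonicity, (20) is uniform for $b\in[0,1]$ and for $a\le1$ bounded away from zero. Consequently, uniformly over pmfs with $\Pr\{X_Q=x_M\}\ge\alpha/2$, the rate (10) equals

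$$(1-r)I_{\rm old}+r\big[I_0(\rho)-\beta\Pr\{X_{Q+1}=x_1,\ X_Q\ne x_M\}+o(1)\big].$$

Keep the optimal law of $T$ fixed, and vary the conditional law of $X_{Q+1}$. For a given $\rho$, the least possible probability in the bracket is $(\rho_1-\alpha)_++o(1)$. Every limit point of the optimal $\rho$ therefore maximizes $I_0(\rho)-\beta(\rho_1-\alpha)_+$. This function is at most $I_0(\rho)-\beta(\rho_1-\alpha)$, with equality at $\pi(\beta)$. Its unique maximizer is thus $\pi(\beta)$.

*Case 2: $M=2$.* Put $s_{Q+1}=z$, $\theta=z^{1/4}$ and $\kappa=r/(1-r)=e^{-z^2/2-z\theta}$. We claim that the optimal probability $\rho_2=\Pr\{X_{Q+1}=1\}$ does not tend to $1/2$ as $z\to\infty$. Suppose that it does.

Let $g_u=(1-u)\phi_{z-1}+u\phi_{z+1}$ and $\psi=\phi_{z+1}-\phi_{z-1}$. Write the optimal output density as $F=(1-r)f+rg_{\rho_2}$. For an old strategy $t$, integrating the derivative of $D((1-r)W_t+rg_u\|F)$ over $u\in[0,1]$ gives

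$$\Delta_t:=\frac{D(W_{(t,1)}\|F)-D(W_{(t,-1)}\|F)}r=\int\psi\log\frac{W_t}f+\int\psi\Psi,$$

where

$$\Psi=\int_0^1\log(1+\kappa g_u/W_t)\,du-\log(1+\kappa g_{\rho_2}/f).$$

Let $\gamma>0$ be the least distance between old centres. Factoring out the rightmost Gaussian term of each mixture gives, for all real $y$,

$$\log(W_t/f)=(t_Q-1)y+\text{const}+O(e^{-\gamma y}).$$

The first integral in $\Delta_t$ is therefore $2(t_Q-1)+O(e^{-\gamma z})$.

Write $y=z+\zeta$. For any old centre $x$,

$$\log(\kappa\phi_{z\pm1}/\phi_x)=(z+O(1))(\zeta-\theta)+O(z).$$

Hence, for some constant $B$ and all large $z$, the ratios $\kappa g_u/W_t$ and $\kappa g_u/f$ are at most $e^{-z}$ for $\zeta\le\theta-B$. They are at least $1$ for $\zeta\ge\theta+B$, and at most $e^{2z\zeta}$ for $\zeta\ge0$. The Gaussian tails of $\psi$ then give $\int\psi\Psi\to0$. So $\Delta_t\to-4$ when $t_Q=-1$.

Now let $t_Q=1$. Uniformly on $\zeta\ge0$, we have $W_t/f\to1/\alpha>1$ and $g_{\rho_2}/g_{1/2}\to1$. By Jensen's inequality, there is a constant $\lambda>1$ such that, on this half-line and for large $z$,

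$$\Psi\le\log\frac{1+\chi}{1+\lambda\chi}\le0,\qquad \chi=\kappa g_{1/2}/W_t.$$

Since $\psi\ge0$ there, and $\chi\ge1$ for $\zeta\ge\theta+B$,

$$\Delta_t\le O(e^{-\gamma z})+2e^{-z}-\log\Big(\frac{1+\lambda}2\Big)\Pr\{|Z-\theta-B|\le1\}.$$

The last probability is eventually at least $e^{-\theta^2}=e^{-\sqrt z}$. Thus $\Delta_t<0$ for every $t$ when $z$ is large. By (3), $\rho_2=0$, a contradiction.

Along some sequence with $r\to0$, the value $\rho_2$ therefore stays on one side of $1/2$ and bounded away from it. For each such $r$, keep $r$ fixed and move $s_{Q+1}$ to infinity. The $J$ terms in (10) tend to zero uniformly, so $\rho_2$ moves continuously to $1/2$. By the intermediate value theorem, all values in a fixed open interval adjacent to $1/2$ are attainable. ■

## Appendix III
## Proof of Lemma 4

Call a vertex $v$ active when $E_v$ occurs. If block $(u,0)$ has exactly one active vertex, let $F(u)$ be the first entry of its label. Otherwise, put $F(u)=0$.

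If each block in $\mathcal V_{u,u'}$ has exactly one active vertex, and no two of these are adjacent, then $F(u)+F(u')=F(u+u')$. By (18) and the union bound, this identity fails with probability at most $e(u,u')$.

Let $\bar e(u)$ be the average of $e(u,u')$ over $u'$, and let $\bar e$ be the overall average. For each outcome, let $\langle a,\cdot\rangle$ be a linear function closest to $F$. The random vector $a$ takes at most $K$ values. By the linearity test, the expected fraction of points where the two functions differ is at most $\bar e$. If they differ at $u$, then for each $u'$ either the identity fails, or they differ at $u'$ or at $u+u'$. Therefore

$$\Pr\{F(u)\ne\langle a,u\rangle\}\le\bar e(u)+2\bar e. \tag{21}$$

Let $u\ne0$. Let $Z$ count the active vertices in block $(u,0)$, and let $\Sigma$ count them with the signs $\pm1$ given by the first entries of their labels. The two labels occur equally often, so $|\mathrm E\Sigma|\le e(u,u')$ for every $u'$. Also,

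$$|(-1)^{F(u)}-\Sigma|\le\mathbf 1\{Z\ne1\}+Z(Z-1).$$

Hence $|\mathrm E(-1)^{F(u)}|\le3\bar e(u)$, and (21) gives

$$|\mathrm E(-1)^{\langle a,u\rangle}|\le5\bar e(u)+4\bar e.$$

By (12) and Jensen's inequality, $1/K-2^{-n}$ is at most $81$ times the average of $e(u,u')^2$. Since $2^n\ge2K$, the lemma follows. ■
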